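# The Integrated Maximum Violation of Two or More Polynomial Constraints on an Interval Is Semidefinite Representable Exactly up to Degree Two

Claude

*Autonomous unpublished manuscript*

Integral penalty and augmented Lagrangian methods replace the constraints of a semi-infinite program by the integral of their violation. We determine when this integral has an exact description by linear matrix inequalities with auxiliary variables. Take $l$ polynomial constraints of degree at most $d$ on an interval, where $d\ge1$, and integrate the $\ell_q$ norm of their violation against Lebesgue measure. As a function of the coefficients, the integral has such a description if and only if $l=1$, or $q=1$, or $q=\infty$ and $d\le2$. The central result is negative: the integrated maximum violation of one cubic and one quadratic constraint has no semidefinite representation, for any measure with infinite support. We also treat support functions of polytopes whose two-dimensional faces have at most four vertices. For Lebesgue measure and $d\ge3$, their integrals are representable exactly for zonotopes. Examples from optimization, control and probability conclude the paper.

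## 1. Introduction

This paper concerns semi-infinite programs (SIP) of the form

$$\inf\{f(x)\mid x\in\mathbb R^n,\ g_i(x,s)\le0\ \text{ for all } s\in[0,1],\ i=1,\dots,l\}. \tag{1.1}$$

Throughout, $f$ is linear, and each $g_i$ is affine in $x$ and a polynomial of degree at most $d$ in $s$. Applications of such problems are surveyed in [1].

One family of methods removes the index $s$ by integration [2–4]. Write $g=(g_1,\dots,g_l)$, let $[\,\cdot\,]_+$ be the componentwise positive part, and put

$$\varphi(x)=\int_0^1\big\|[g(x,s)]_+\big\|_q\,d\mu(s), \tag{1.2}$$

where $\mu$ is a probability measure. If $\mu$ has full support, (1.1) is equivalent to minimizing $f$ subject to $\varphi(x)=0$. Liu and Wang [4] base their augmented Lagrangian algorithm on this function for one constraint. There are two usual ways to merge several constraints into one. Taking their maximum gives $q=\infty$, and taking a disjoint union of index sets gives $q=1$.

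The purpose of (1.2) is to make the problem finite. However, $\varphi$ is nonsmooth and still contains an integral, so [4] minimizes a sequence of smooth approximations. We ask when $\varphi$ itself has a finite semidefinite description. When it does, the unsmoothed augmented Lagrangian subproblems are semidefinite programs, and neither smoothing nor quadrature is needed.

Earlier results suggest that a one-dimensional index is harmless. The feasible set of (1.1) is semidefinite representable [5], and Scheiderer proved the same for the closed convex hull of every semialgebraic curve [6]. For one constraint, $\varphi$ is dual to Markov's moment problem, which has classical nonlinear solvability conditions [7]. Haddad and Halder [8] studied the corresponding sets as reach sets of integrators with box-bounded inputs, and showed that they are semialgebraic but not spectrahedra. That result does not exclude descriptions with auxiliary variables.

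Helton and Nie conjectured that auxiliary variables suffice for every convex semialgebraic set [9]. Scheiderer disproved this with cones of nonnegative multivariate polynomials [10]. Later counterexamples include separable states [11], copositive cones [12] and, in a recent preprint, hyperbolicity cones [13]. To our knowledge, the question has not been settled for the integrated maximum of several univariate polynomials.

We prove the following classification for Lebesgue measure (Theorem 3.6). "Yes" means that $\varphi$ is semidefinite representable for every problem of the given format. "No" means that this fails for some problem of that format.

| | $d=1,2$ | $d\ge3$ |
|---|---|---|
| $l=1$ or $q=1$ | yes | yes |
| $l\ge2$, $q=\infty$ | yes | **no, although $\varphi$ is semialgebraic** |
| $l\ge2$, $1<q<\infty$ | no | no |

The middle row is the main contribution. Its negative half holds for every measure with infinite support, and for every convex integrand that has a triangle as a subdifferential (Theorem 3.3). Its positive half is given by an explicit second-order cone program (Theorem 3.4). The other rows are derived from classical tools to complete the table.

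Several ideas are borrowed. Semidefinite duality yields sums of squares, as in [10, 14]. Rescaling at a generic point comes from [10], see also [11], and squares with fractional exponents appear in [12]. Our certificates have the separable form $P(a)+Q(b)$, and a separable polynomial that is nonnegative on the whole plane is a sum of squares. We therefore rescale at a boundary point, where two switching points $a<b$ collide, and find a separable obstruction on a half-plane. The construction for quadratics is the shadow construction of Beiglböck and Juillet [15]. The case $l=1$ combines spectral averaging, see [16], with a finite-dimensional compression argument of the kind used in [17].

Section 2 gives the definitions and the conic form of the subproblems. Section 3 contains the theorems and their proofs, and Section 4 gives examples.

## 2. Augmented Lagrangian Subproblems in Conic Form

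A set is *semidefinite representable* (SDR) if it is an affine image of a set $\{x\in\mathbb R^N\mid M(x)\succeq0\}$, where $M$ is an affine map into the real symmetric matrices of some order. A function is SDR if its epigraph is. We use the following standard facts [18].

(a) Affine images, affine preimages, finite products and finite intersections of SDR sets are SDR. Hence finite sums of SDR functions are SDR.

(b) The dual cone of an SDR set is SDR. Hence so are its closed conic hull and, if the set is nonempty and bounded, its support function.

(c) SDR sets are semialgebraic.

Basic facts on semialgebraic functions, including semialgebraic choice, can be found in [19, 20].

Let $\mathcal P_d$ be the space of real univariate polynomials of degree at most $d$. For a convex function $H:\mathbb R^l\to\mathbb R$, define

$$\Phi_H(p)=\int_0^1H(p(s))\,d\mu(s),\qquad p\in\mathcal P_d^{\,l}. \tag{2.1}$$

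Then $\varphi(x)=\Phi_H(g(x,\cdot))$ with $H(y)=\|[y]_+\|_q$. By (a), $\varphi$ is SDR for all problems of a given format exactly when $\Phi_H$ is SDR.

For a polytope $U$, write $h_U(y)=\max_{v\in U}\langle v,y\rangle$. With Lebesgue measure, $\Phi_{h_U}$ is always semialgebraic. Indeed, a maximizing vertex can be chosen to change a bounded number of times. So $\Phi_{h_U}(p)$ is the maximum, over finitely many vertex sequences and over ordered switching points, of a polynomial in these points and the coefficients of $p$.

Following [4], the relaxed feasible sets and the augmented Lagrangian are

$$R_\varepsilon=\{x\mid\varphi(x)\le\varepsilon\},\qquad L(x,\lambda,\rho)=f(x)+\lambda\varphi(x)+\frac\rho2\varphi(x)^2, \tag{2.2}$$

with $\varepsilon\ge0$, $\lambda\ge0$ and $\rho>0$. Minimizing $L$ is equivalent to

$$\inf\Big\{f(x)+\lambda t+\frac\rho2t^2\ \Big|\ \varphi(x)\le t\Big\}. \tag{2.3}$$

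If $\varphi$ is SDR, then (2.3) is a semidefinite program. So is the minimization of $f$ over $R_\varepsilon$, which defines the perturbation function of [4].

For quadratic data the representation will be explicit. Let

$$Q=\Big\{(m_0,m_1,m_2)\ \Big|\ m_0\ge0,\ \ m_2\ge\frac{m_1^2}{m_0}+\frac{m_0^3}{12}\Big\}, \tag{2.4}$$

where $m_1^2/0$ means $0$ if $m_1=0$ and $+\infty$ otherwise. This set is second-order cone representable. So is

$$K_k=\Big\{(m^1,\dots,m^k)\in(\mathbb R^3)^k\ \Big|\ \sum_{i=1}^km^i=\big(1,\tfrac12,\tfrac13\big),\ \ \sum_{i\in J}m^i\in Q\ \text{ for all }J\subseteq\{1,\dots,k\}\Big\}. \tag{2.5}$$

We identify a polynomial with its coefficient vector, so that $\langle p,m\rangle$ is defined.

## 3. Representability Properties

The negative result rests on two lemmas about the polynomial

$$F(\alpha,\beta)=\frac{\alpha^4}4+\frac{\beta^2}2+\frac{\delta\beta^3}3,\qquad 0<\delta\le1. \tag{3.1}$$

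Put $z=\beta-\alpha$. A *fractional polynomial* is a finite real linear combination of monomials $\alpha^iz^\theta$, with $i$ a nonnegative integer and $\theta$ rational. We regard it as a function on the half-plane $z>0$.

**Lemma 3.1.** *$F$ is not a finite sum of squares of fractional polynomials.*

*Proof.* Suppose that $F=\sum_ju_j^2$, and let $u$ be one of the $u_j$, so that $u^2\le F$.

For fixed $\alpha$, $F$ stays bounded as $z\to0$. Hence $u$ contains no negative power of $z$. If $(\alpha,z)$ is replaced by $(t^3\alpha,t^4z)$, then $F=O(t^{12})$ as $t\to\infty$. Hence every monomial of $u$ satisfies $3i+4\theta\le6$. Therefore

$$u=\gamma\alpha^2+\alpha A(z)+B(z),$$

where $\gamma$ is constant, the exponents in $A$ are at most $3/4$, and those in $B$ are at most $3/2$.

On the ray $\beta=0$ we have $\alpha=-z$ and $F=z^4/4$. Thus $B(z)-zA(z)=O(z^2)$ as $z\to0$. All exponents in $B-zA$ are smaller than $2$, so $B=zA$. We have shown that

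$$u_j=\gamma_j\alpha^2+\beta A_j(z)\quad\text{for every }j. \tag{3.2}$$

Now set $z=1$, so that $\beta=1+\alpha$, and divide $F=\sum_ju_j^2$ by $\beta^2$. As $\alpha\to0$ we obtain

$$\frac12+\frac{\delta(1+\alpha)}3=\sum_jA_j(1)^2+O(\alpha^2).$$

This is impossible because $\delta\neq0$. $\square$

**Lemma 3.2.** *Let $C$ be a convex set in a finite-dimensional space, and let $I$ be an open interval. For $a<b$ in $I$, let $\ell_{a,b}$ be an affine function that is nonnegative on $C$, with coefficients semialgebraic in $(a,b)$. Suppose that for every $c\in I$ there are points $y_r\in C$, $r>0$, such that*

$$\lim_{r\to0^+}\ell_{c+r\alpha,\,c+r\beta}(y_r)=F(\alpha,\beta)\quad\text{for all }\alpha<\beta. \tag{3.3}$$

*Then $C$ is not SDR.*

*Proof.* Suppose that $C=\pi(T)$, where $\pi$ is affine and $T=\{x\mid M(x)\succeq0\}$.

*Step 1. Squares from a fixed space.* Let $\mathcal A$ be the affine hull of $T$, and let $x_0$ be a relative interior point of $T$. The kernel of $M(x_0)$ is contained in that of $M(x)$ for all $x\in T$, and hence for all $x\in\mathcal A$. Working on $\mathcal A$ and restricting $M$ to the orthogonal complement of this kernel, we may assume that $M(x_0)\succ0$. We also append a diagonal entry $1$ to $M$, to absorb nonnegative constants.

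By semidefinite duality under Slater's condition, there are matrices $W_{a,b}\succeq0$ with

$$\ell_{a,b}(\pi(x))=\operatorname{tr}\big(W_{a,b}M(x)\big),\qquad x\in\mathcal A.$$

They can be chosen semialgebraically in $(a,b)$. For $x\in T$, the right side is the sum of the squared entries of $W_{a,b}^{1/2}M(x)^{1/2}$. Let $V$ be the span of the entries of $W_{a,b}^{1/2}$, viewed as functions of $(a,b)$. Then $V$ is a finite-dimensional space of semialgebraic functions. For every $y\in C$, the function $(a,b)\mapsto\ell_{a,b}(y)$ is a sum of squares of elements of $V$.

*Step 2. Expansion at a generic point of the diagonal.* Use the coordinates $a$ and $z=b-a$. Each element of a basis of $V$ is a root of a nonzero square-free polynomial with coefficients in $\mathbb R[a,z]$. It is also continuous outside the zero set of a nonzero polynomial in $(a,z)$. Multiply these last polynomials by all the leading coefficients and discriminants. Write the product as $z^kD(a,z)$ with $D(\cdot,0)\not\equiv0$, and fix $c\in I$ with $D(c,0)\ne0$.

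Take a small complex bidisc around $(c,0)$ and remove the line $z=0$. Over this set, the roots of each equation form a finite unramified covering. They become single-valued after a substitution $z=\zeta^N$, and they grow at most like a power of $1/|\zeta|$. By continuity, each basis element agrees with one root on the real part of the bidisc where $z>0$. Thus every $\psi\in V$ has there a convergent expansion

$$\psi=\sum_{i\ge0}\ \sum_{\theta\in N^{-1}\mathbb Z}\psi_{i\theta}(a-c)^iz^\theta, \tag{3.4}$$

with real coefficients and with the exponents $\theta$ bounded below.

For a nonzero series (3.4), let $\kappa$ be the least value of $i+\theta$ that occurs. Its *initial form* is the fractional polynomial $\sum_{i+\theta=\kappa}\psi_{i\theta}\alpha^iz^\theta$. Choose a basis $\psi_1,\dots,\psi_m$ of the space of these series that is adapted to the filtration by $\kappa$. The initial forms $u_1,\dots,u_m$ are then linearly independent, and

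$$u_j^r(\alpha,z):=r^{-\kappa_j}\psi_j(c+r\alpha,rz)\longrightarrow u_j(\alpha,z)\qquad(r\to0^+)$$

at every point with $z>0$.

*Step 3. Passage to the limit.* Write $u^r$ and $u$ for the corresponding column vectors. By Step 1 there are matrices $G_r\succeq0$ such that, at each fixed point of the half-plane and for all small $r$,

$$\ell_{c+r\alpha,\,c+r\beta}(y_r)=(u^r)^TG_ru^r. \tag{3.5}$$

Choose $m$ points at which the values of $u$ form a basis of $\mathbb R^m$. Let $S_r$ be the matrix whose columns are the values of $u^r$ at these points. Then $S_r$ converges to an invertible matrix, and $\operatorname{tr}(S_r^TG_rS_r)$ is bounded by (3.3). Hence $G_r$ is bounded and has a cluster point $G\succeq0$ as $r\to0$.

From (3.3) and (3.5) we get $F=u^TGu$. This contradicts Lemma 3.1. $\square$

**Theorem 3.3.** *Let $\mu$ be a probability measure on $[0,1]$ with infinite support.*

(i) *The function $(p_1,p_2)\mapsto\int_0^1\max\{0,p_1,p_2\}\,d\mu$ on $\mathcal P_3\times\mathcal P_2$ is not SDR.*

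(ii) *Let $H:\mathbb R^l\to\mathbb R$ be convex. Suppose that some subdifferential $\partial H(y)$ is a triangle, or a quadrilateral that is not a parallelogram. Then $\Phi_H$ is not SDR on $\mathcal P_d^{\,l}$ for any $d\ge3$.*

*Proof.* We first treat any polygon $U$ that satisfies, for some $0<\delta\le1$,

$$\{(0,0),(1,0),(0,1)\}\subseteq U\subseteq\{v\in\mathbb R^2\mid v\ge0,\ v_2\le1,\ v_1+\delta v_2\le1\}. \tag{3.6}$$

We claim that $\Phi=\Phi_{h_U}$ is not SDR on $\mathcal P_3\times\mathcal P_2$. The case $\delta=1$ is (i). Suppose that $\Phi$ is SDR, and hence semialgebraic.

By (3.6), $\Phi(p_1,0)=\int[p_1]_+d\mu$. So $t\mapsto\int[t-s]_+\,d\mu(s)$ is semialgebraic, and therefore analytic outside a finite set. Its second distributional derivative is $\mu$. Since the support of $\mu$ is infinite, there is an open interval $I\subset[0,1]$ on which $\mu$ has a positive analytic density $w$.

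For $t\in I$ and $0\le j\le3$, dominated convergence gives

$$\int_{[0,t]}s^j\,d\mu(s)=\frac{d}{d\eta}\,\Phi(t-s+\eta s^j,\,0)\Big|_{\eta=0}.$$

These integrals are thus semialgebraic in $t$. For $a<b$ in $I$, define

$$\ell_{a,b}(p_1,p_2,\tau)=\tau-\int_{[0,a]}p_1\,d\mu-\int_{[b,1]}p_2\,d\mu. \tag{3.7}$$

This is a semialgebraic family of linear functions. They are nonnegative on the epigraph of $\Phi$, because $h_U(y)\ge\max\{0,y_1,y_2\}$.

Fix $c\in I$ and $r>0$. Put $\sigma=(s-c)/r$ and

$$p_1=-\sigma^3,\qquad p_2=\sigma+\delta\sigma^2. \tag{3.8}$$

If $\sigma\ge0$, then $p_1\le0\le p_2$, so $h_U(p)=p_2$. If $\sigma<0$, then $p_1>0$ and

$$p_2-\delta p_1=\sigma(1+\delta\sigma+\delta\sigma^2)<0.$$

In that case $\langle v,p\rangle\le(v_1+\delta v_2)p_1\le p_1$ on $U$, so $h_U(p)=p_1$. Consequently

$$\Phi(p)=\int_{[0,c]}p_1\,d\mu+\int_{[c,1]}p_2\,d\mu .$$

The epigraph is a cone, so it contains $y_r=(p,\Phi(p))/(rw(c))$. For $\alpha<\beta$ and small $r$,

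$$\ell_{c+r\alpha,\,c+r\beta}(y_r)=\int_0^\alpha\sigma^3\frac{w(c+r\sigma)}{w(c)}\,d\sigma+\int_0^\beta(\sigma+\delta\sigma^2)\frac{w(c+r\sigma)}{w(c)}\,d\sigma .$$

This tends to $F(\alpha,\beta)$. Lemma 3.2 gives a contradiction, and the claim follows.

For (ii), suppose that $\Phi_H$ is SDR. By dominated convergence, its directional derivative at the constant polynomial $y$ is $\Phi_{h_{\partial H(y)}}$. The epigraph of this derivative is the closed conic hull of $\operatorname{epi}\Phi_H-(y,H(y))$, so it is SDR.

We next find vertices $v^0,v^1,v^2$ of $\partial H(y)$ such that this polygon, in the coordinates with origin $v^0$ and basis $v^1-v^0$, $v^2-v^0$, becomes a polygon $U$ satisfying (3.6). For a triangle, any labelling works.

For a quadrilateral, the intersection of the diagonals gives

$$\omega_0v^0+\omega_3v^3=\omega_1v^1+\omega_2v^2,\qquad\omega_0+\omega_3=\omega_1+\omega_2=1,\quad\omega_i>0.$$

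Label the vertices so that $\omega_3$ is the largest weight and $\omega_1\le\omega_2$. Then $\omega_1<\omega_3$, since otherwise all weights equal $1/2$ and we have a parallelogram. The vertex $v^3$ has coordinates $(\omega_1/\omega_3,\omega_2/\omega_3)$, so (3.6) holds with $\delta=1-\omega_1/\omega_3$.

Finally, choose $e^1,e^2\in\mathbb R^l$ dual to $v^1-v^0$, $v^2-v^0$. Then $\Phi_{h_{\partial H(y)}}(p_1e^1+p_2e^2)$ differs from $\Phi_{h_U}(p_1,p_2)$ by a linear function. So $\Phi_{h_U}$ is SDR on $\mathcal P_3\times\mathcal P_2$, contrary to the claim. $\square$

The degree in Theorem 3.3 cannot be lowered, however many constraints there are.

**Theorem 3.4.** *For every $k\ge1$ and all $p_1,\dots,p_k\in\mathcal P_2$,*

$$\int_0^1\max_i p_i(s)\,ds=\max\Big\{\sum_{i=1}^k\langle p_i,m^i\rangle\ \Big|\ (m^1,\dots,m^k)\in K_k\Big\}. \tag{3.9}$$

*In particular, the left side is an SDR function on $\mathcal P_2^{\,k}$.*

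*Proof.* For a bounded measurable set $E\subset\mathbb R$, put $m(E)=\int_E(1,s,s^2)\,ds$. Among sets of given measure and barycenter, the interval alone has the least second moment, up to null sets. Hence $m(E)\in Q$, and the second inequality in (2.4) is an equality exactly for intervals.

So the moments of any measurable partition of $[0,1]$ into $k$ sets lie in $K_k$. Partitioning according to the largest $p_i$ proves "$\le$" in (3.9).

Conversely, let $(m^1,\dots,m^k)\in K_k$. Let $c_i$ be the coefficient of $s^2$ in $p_i$, and renumber so that $c_1\le\dots\le c_k$. We construct disjoint sets $E_1,\dots,E_k\subset\mathbb R$ such that $E_j$ has measure $m_0^j$ and first moment $m_1^j$, and $S_j=E_1\cup\dots\cup E_j$ is a finite union of compact intervals. Start with $S_0=\emptyset$.

If $m_0^j=0$, then $m_1^j=0$, and we take $E_j=\emptyset$. Otherwise, let $\chi$ be an increasing measure-preserving parametrization of $\mathbb R\setminus S_{j-1}$ by $\mathbb R$, up to finitely many points. The function

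$$t\mapsto\int_t^{t+m_0^j}\chi(\tau)\,d\tau$$

is continuous and runs from $-\infty$ to $+\infty$. So there is a compact interval $I_j$ for which $E_j=I_j\setminus S_{j-1}$ has the two required moments.

For $i\le j$, each nonempty $E_i$ satisfies $E_i\subseteq I_i\subseteq S_j$. It therefore lies in one component of $S_j$. Hence every component of $S_j$ is an interval of the form $\bigcup_{i\in J}E_i$. Since $\sum_{i\in J}m^i\in Q$, the second moment of this interval is at most $\sum_{i\in J}m_2^i$. Also $m_2^i\ge0$ when $E_i$ is empty. Summing over the components gives

$$D_j:=\sum_{i\le j}\Big(m_2^i-\int_{E_i}s^2\,ds\Big)\ge0.$$

In particular, $S_k$ has measure $1$, first moment $1/2$ and second moment at most $1/3$. This forces $S_k=[0,1]$ and $D_k=0$. Summation by parts, with $D_0=0$, now gives

$$\sum_i\langle p_i,m^i\rangle-\sum_i\int_{E_i}p_i\,ds=\sum_{j=1}^kc_j(D_j-D_{j-1})=-\sum_{j<k}(c_{j+1}-c_j)D_j\le0.$$

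The $E_i$ partition $[0,1]$, so $\sum_i\int_{E_i}p_i\,ds\le\int_0^1\max_ip_i\,ds$. This proves (3.9). The last assertion follows from fact (b). $\square$

To complete the classification we need the case of one constraint.

**Lemma 3.5.** *For every $d$, the function $p\mapsto\int_0^1[p(s)]_+\,ds$ is SDR on $\mathcal P_d$.*

*Proof.* We may assume that $d=2h+1$. Call $(A,B,e)$ *admissible* if $A,B$ are symmetric operators on a finite-dimensional Euclidean space, $e$ is a vector in that space, and

$$A\succeq0,\qquad B\succeq ee^T,\qquad A+B\preceq\mathrm{Id}.$$

Define a positive measure $\nu$ on $[0,1]$ by $\int\psi\,d\nu=\int_0^1e^T\psi(A+\tau B)e\,d\tau$. Let $K$ be the set of vectors $(\int s^jd\nu)_{0\le j\le d}$ obtained from admissible triples. By fact (b), it suffices to show that $K$ is SDR and has support function $\int_0^1[p]_+ds$.

*Step 1. Upper bound.* Let $\operatorname{Im}\zeta>0$, and first suppose that $B\succ0$. Put $T=B^{-1/2}(A-\zeta)B^{-1/2}$ and $\xi=B^{-1/2}e$. Then $\|\xi\|\le1$ and

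$$e^T(A+\tau B-\zeta)^{-1}e=\xi^T(T+\tau)^{-1}\xi .$$

The eigenvalues of $T$ have negative imaginary parts, so $(T+\tau)^{-1}$ has no pole with $\operatorname{Im}\tau\le0$. Moving the contour to a lower semicircle shows that $\int_{-R}^R(T+\tau)^{-1}d\tau\to i\pi\,\mathrm{Id}$. The displayed expression has nonnegative imaginary part for real $\tau$. Hence

$$\int_0^1\operatorname{Im}\,e^T(A+\tau B-\zeta)^{-1}e\,d\tau\le\pi .$$

This argument did not use $A+B\preceq\mathrm{Id}$. Applying it to $B+\eta\,\mathrm{Id}$ and letting $\eta\to0$ covers singular $B$. So the Poisson integral of $\nu$ is at most $1$, and $\nu$ has a density between $0$ and $1$. Thus $\int p\,d\nu\le\int_0^1[p]_+ds$.

*Step 2. Attainment.* If $p\le0$ on $[0,1]$, take the zero triple. Otherwise, up to finitely many points, $\{s\in[0,1]\mid p(s)>0\}$ is a finite union of intervals $[a_i,b_i]$ with $a_1<b_1<a_2<\cdots$. The residues of $\prod_i(\zeta-b_i)/(\zeta-a_i)$ are negative, so

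$$\prod_i\frac{\zeta-b_i}{\zeta-a_i}=1-\sum_i\frac{e_i^2}{\zeta-a_i}$$

for a real vector $e$. Take $A=\operatorname{diag}(a_i)$ and $B=ee^T$. The identity shows that $A+B$ has eigenvalues $b_i$, so the triple is admissible. If $P'=p$, then

$$\int p\,d\nu=\int_0^1\frac d{d\tau}\operatorname{tr}P(A+\tau B)\,d\tau=\sum_i\big(P(b_i)-P(a_i)\big)=\int_0^1[p]_+\,ds .$$

*Step 3. Representation of $K$.* Define vectors $v_{ij}$ by

$$(A+\tau B)^ke=\sum_{i+j=k}\tau^jv_{ij},\qquad0\le k\le h. \tag{3.10}$$

Let $G,X,Y$ be the matrices of the bilinear forms of $\mathrm{Id},A,B$ on these vectors. Let $\gamma$ be the column of $G$ with index $(0,0)$. Then

$$X\succeq0,\quad G-X-Y\succeq0,\quad\begin{pmatrix}Y&\gamma\\\gamma^T&1\end{pmatrix}\succeq0,\quad G_{\bullet,(i,j)}=X_{\bullet,(i-1,j)}+Y_{\bullet,(i,j-1)}. \tag{3.11}$$

The column equations hold for $1\le i+j\le h$, and columns with a negative index are zero. By (3.10), the moments of $\nu$ up to order $2h+1$ are fixed linear functions of $(G,X,Y)$.

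Conversely, let symmetric matrices satisfy (3.11). Then $G$ is the Gram matrix of vectors $v_{ij}$ spanning a Euclidean space. Since $0\preceq X\preceq G$ and $0\preceq Y\preceq G$, the matrices $X,Y$ define symmetric operators $A,B$ on that space. The inequalities say that $(A,B,v_{00})$ is admissible. The equations say that $v_{ij}=Av_{i-1,j}+Bv_{i,j-1}$, which gives (3.10). So $K$ is a linear image of the solution set of (3.11). $\square$

**Theorem 3.6.** *Let $l\ge1$, $d\ge1$ and $1\le q\le\infty$. The function*

$$p\mapsto\int_0^1\big\|[p(s)]_+\big\|_q\,ds$$

*is SDR on $\mathcal P_d^{\,l}$ if and only if $l=1$, or $q=1$, or $q=\infty$ and $d\le2$.*

*Proof.* If $l=1$ or $q=1$, use Lemma 3.5 and fact (a). If $q=\infty$ and $d\le2$, use Theorem 3.4 with $k=l+1$ and $p_k=0$. If $q=\infty$, $l\ge2$ and $d\ge3$, set $p_3=\dots=p_l=0$ and use Theorem 3.3(i).

It remains to exclude $l\ge2$ with $1<q<\infty$. Suppose that the function is semialgebraic. Taking $p=(1,xs,0,\dots,0)$ shows that

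$$\Psi(x)=\int_0^x(1+t^q)^{1/q}\,dt$$

is semialgebraic for $x>0$. Since $\Psi'(x)-1\sim x^q/q$ as $x\to0$, the exponent $q$ is rational.

Chebyshev's theorem [21] states that $\int(1+t^u)^v\,dt$, with rational $u\ne0$ and $v$, is elementary only if one of $v$, $1/u$, $v+1/u$ is an integer. Algebraic functions are elementary in this sense, so $q=2$. But then $2\Psi(x)-x\sqrt{1+x^2}=\log(x+\sqrt{1+x^2})$, which is not semialgebraic. By fact (c), the function is not SDR. $\square$

A *zonotope* is a Minkowski sum of finitely many segments.

**Corollary 3.7.** *Let $\mu$ be Lebesgue measure and let $U\subset\mathbb R^l$ be a polytope.*

(i) *If $d\le2$, or if $U$ is a zonotope, then $\Phi_{h_U}$ is SDR on $\mathcal P_d^{\,l}$.*

(ii) *Suppose that $d\ge3$ and that every two-dimensional face of $U$, including $U$ itself if it is a polygon, has at most four vertices. Then $\Phi_{h_U}$ is SDR on $\mathcal P_d^{\,l}$ if and only if $U$ is a zonotope. This applies to every polytope with vertices in $\{0,1\}^l$.*

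*Proof.* For $d\le2$, apply Theorem 3.4 to the polynomials $\langle v,p\rangle$, where $v$ runs over the vertices. For a zonotope, $h_U$ is a linear function plus a sum of positive parts of linear functions, so Lemma 3.5 applies.

For (ii), every nonempty face of $U$ is a subdifferential of $h_U$. If $\Phi_{h_U}$ is SDR, Theorem 3.3(ii) shows that all two-dimensional faces are parallelograms. A polytope whose two-dimensional faces are centrally symmetric is a zonotope [22, Section 3.5]. Finally, a two-dimensional face projects injectively into some coordinate plane. So it has at most four vertices in $\{0,1\}^l$. $\square$

## 4. Examples

**Example 4.1 (a linear SIP in seven variables).** Consider (1.1) with

$$g_1=x_1+x_2s+x_3s^2+x_4s^3,\qquad g_2=x_5+x_6s+x_7s^2. \tag{4.1}$$

Its feasible set is SDR by [5]. Take $q=\infty$ and any $\mu$ with infinite support. For $\varepsilon>0$, the closed conic hull of $R_\varepsilon\times\{\varepsilon\}$ is the epigraph of $\varphi$. By Theorem 3.3(i), no relaxed feasible set $R_\varepsilon$ with $\varepsilon>0$ is SDR. Moreover,

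$$R_\varepsilon=\big\{x\ \big|\ L(x,\lambda,\rho)\le f(x)+\lambda\varepsilon+\rho\varepsilon^2/2\big\},$$

so $L(\cdot,\lambda,\rho)$ is not SDR for any $\lambda\ge0$ and $\rho>0$. With $q=1$ and Lebesgue measure, all these sets and functions are SDR. The two ways of merging the constraints thus give the same feasible set, but only the sum keeps the augmented Lagrangian semidefinite representable.

**Example 4.2 (other measures of violation).** Let $d\ge3$, and let $\mu$ have infinite support. The sum of the $j$ largest components of $[y]_+$ is the support function of $\{v\in[0,1]^l\mid\sum_iv_i\le j\}$. For $1\le j<l$, setting $j-1$ coordinates to $1$ and $l-j-1$ others to $0$ gives a triangular face. So the integral is not SDR.

Smoothing the positive part does not remove the obstruction when $l\ge3$. Let $H(y)=\phi(\max_iy_i)$, where $\phi:\mathbb R\to\mathbb R$ is convex, nondecreasing and nonconstant. Choose $t$ at which $\phi'(t)$ exists and is positive. Then $\partial H(t,t,t,t-1,\dots,t-1)$ is a triangle, so $\Phi_H$ is not SDR.

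**Example 4.3 (two integrator chains sharing a resource).** Consider the control system

$$y_1^{(4)}=u_1,\qquad y_2^{(3)}=u_2,\qquad u_1,u_2\ge0,\quad u_1+u_2\le1, \tag{4.2}$$

started from the zero state. The coordinates of the state at time $1$ are the integrals $\int_0^1(1-s)^ju_i(s)\,ds/j!$, with $j\le3$ for $i=1$ and $j\le2$ for $i=2$. After a linear change of variables, the support function of the reach set is the function in Theorem 3.3(i), with Lebesgue measure. So the reach set is a compact convex semialgebraic subset of $\mathbb R^7$ that is not SDR.

**Example 4.4 (stochastic dominance).** Let $D\subset\mathbb R^7$ be the set of vectors

$$(\mathbb E\xi,\dots,\mathbb E\xi^4,\ \mathbb E\eta,\dots,\mathbb E\eta^3)$$

over all random variables with $0\le\xi\le\eta\le1$. These are the moments of pairs of distributions ordered by first-order stochastic dominance. The dual cone of $\{1\}\times D$ consists of the polynomials $P_1(a)+P_2(b)$, with $P_1\in\mathcal P_4$ and $P_2\in\mathcal P_3$, that are nonnegative for $0\le a\le b\le1$.

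Take $\delta=1$ in (3.1). Then $F\ge0$ for $\alpha\le\beta$. This is clear if $\beta\ge0$, and otherwise $F\ge\beta^2(\beta^2/4+\beta/3+1/2)\ge0$. Hence the dual cone contains $F((a-c)/r,(b-c)/r)$ for all $c$ and all $r>0$. Lemma 3.2, applied to the evaluations at $(a,b)$, shows that this cone is not SDR. By fact (b), neither is $D$.

These results concern exact representations and do not exclude semidefinite approximation to a prescribed accuracy. The classification in Corollary 3.7 is also incomplete for general polytopes. We do not know whether $\Phi_{h_U}$ can be SDR in every degree when $U$ is not a zonotope.

## References

[1] R. Hettich and K. O. Kortanek, "Semi-infinite programming: theory, methods, and applications," *SIAM Review*, vol. 35, pp. 380–429, 1993.

[2] A. R. Conn and N. I. M. Gould, "An exact penalty function for semi-infinite programming," *Mathematical Programming*, vol. 37, pp. 19–40, 1987.

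[3] A. Auslender, M. A. Goberna, and M. A. López, "Penalty and smoothing methods for convex semi-infinite programming," *Mathematics of Operations Research*, vol. 34, pp. 303–319, 2009.

[4] Q. Liu and C. Wang, "An augmented Lagrangian algorithm for solving semiinfinite programming," *Journal of Applied Mathematics*, vol. 2012, Article ID 145083, 2012.

[5] Yu. Nesterov, "Squared functional systems and optimization problems," in *High Performance Optimization*, pp. 405–440, Kluwer, 2000.

[6] C. Scheiderer, "Semidefinite representation for convex hulls of real algebraic curves," *SIAM Journal on Applied Algebra and Geometry*, vol. 2, pp. 1–25, 2018.

[7] M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*, American Mathematical Society, 1977.

[8] S. Haddad and A. Halder, "The curious case of integrator reach sets, Part I: basic theory," arXiv:2102.11423.

[9] J. W. Helton and J. Nie, "Sufficient and necessary conditions for semidefinite representability of convex hulls and sets," *SIAM Journal on Optimization*, vol. 20, pp. 759–791, 2009.

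[10] C. Scheiderer, "Spectrahedral shadows," *SIAM Journal on Applied Algebra and Geometry*, vol. 2, pp. 26–44, 2018.

[11] H. Fawzi, "The set of separable states has no finite semidefinite representation except in dimension 3×2," *Communications in Mathematical Physics*, vol. 386, pp. 1319–1335, 2021.

[12] M. Bodirsky, M. Kummer, and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields," arXiv:2206.06312.

[13] OpenAI, "Hyperbolicity cones without semidefinite lifts," preprint, github.com/openai/math, 2026.

[14] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Mathematics of Operations Research*, vol. 38, pp. 248–264, 2013.

[15] M. Beiglböck and N. Juillet, "On a problem of optimal transport under marginal martingale constraints," *Annals of Probability*, vol. 44, pp. 42–106, 2016.

[16] F. Gesztesy, K. A. Makarov, and S. N. Naboko, "The spectral shift operator," arXiv:math/9901112.

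[17] J. W. Helton, I. Klep, and S. McCullough, "The convex Positivstellensatz in a free algebra," *Advances in Mathematics*, vol. 231, pp. 516–534, 2012.

[18] T. Netzer and D. Plaumann, *Geometry of Linear Matrix Inequalities*, Birkhäuser, 2023.

[19] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[20] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[21] J. F. Ritt, *Integration in Finite Terms*, Columbia University Press, 1948.

[22] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition, Cambridge University Press, 2014.
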